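# Binary Rating Systems When Matches Follow the Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Garg and Johari choose a binary rating system to maximize the exponential rate at which a platform learns the ranking of its items. Their analysis lets an item's true quality determine how often it is rated. On a real platform that role falls to the item's displayed rank, which is the very thing being learned. We find the exact learning rate under this feedback. First, with finitely many items and arbitrary position-dependent match rates, their formula needs exactly one change: neighboring items may also exchange match rates. Second, in their continuum market the rate obeys a different formula, and feedback can make learning strictly faster. Finally, we draw consequences for design. When exposure increases with rank, feedback never slows a system whose positive-rating probabilities are all at least one half. Yet the design that is optimal without feedback can be suboptimal with it by an unbounded factor.

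## 1 Introduction

A platform uses ratings to rank its items, and the ranking decides which items are rated next. An item that is unlucky early drops down the page, meets fewer buyers, and has fewer chances to recover.

Garg and Johari [1] showed how to optimize a binary rating system. Through the wording of its question, the platform sets the probability $\beta(\theta)$ that an item of quality $\theta$ is rated positively. It picks $\beta$ to maximize the large deviations rate at which the observed ranking becomes correct. In their theory, an item is matched at a rate $g(\theta)$ fixed by its true quality. We call this *oracle matching*. They present it as an approximation, and in their simulations they match according to observed rank instead. We call that *feedback matching*.

**The first question** is: *what is the learning rate under feedback matching?*

The observed ranking is eventually right, so one might expect the oracle rate. But the rate is decided by exceptional histories, and in those an item may spend a constant fraction of its life in the wrong place. It may sink far down the list, and its old ratings keep depressing its score while it climbs back. The immediate bound gives every item the smallest match rate on the page, which can lose a factor of $\max g/\min g$.

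**The second question** is: *should the platform design its ratings differently?*

Consider three items, and suppose the bottom slot is matched at rate $0.1$ and the other two at rate $1$. The design of [1] uses positive-rating probabilities $(0,\tfrac12,1)$ and predicts the rate $\log 2\approx0.69$. Under feedback its rate is $0.069$, because the middle item can be stuck at the bottom with no positive ratings. The best design is about $(0,0.835,1)$, with rate $0.180$.

The results are organized as follows.

**The rate in a finite market.** Section 3.2 gives a closed form for any number of items and any positive match rates. Long excursions through the ranking never lower the rate below what exchanges of neighbors already give.

**The rate in the continuum.** Section 3.3 gives the exact rate in the continuum market of [1]. It again involves only neighboring levels, but it can exceed the oracle rate.

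**Design under feedback.** Section 4 shows when the oracle approximation is safe, characterizes the optimal design in the finite market, and exhibits a market where heavily inflated ratings are optimal.

## 2 Related work

The model, objective and oracle rate are due to Garg and Johari [1], whose companion paper [2] treats scales with more than two answers. Shan, Sun and Wang [3] study the use of several binary scales, possibly chosen adaptively. In the theory of all three papers, the number of ratings an item receives does not depend on its past ratings.

The pairwise rate for fixed sampling proportions goes back to Glynn and Juneja [4]. An adaptive rule need not inherit the rate of its limiting proportions [5, 6], and there are general obstructions to matching an oracle in best-arm identification [7, 8]. The closest general tool is due to Wang, Tzeng and Proutiere [9]. It converts a large deviations bound for the sampling proportions into a one-sided bound on the error. We obtain matching bounds for one fully sequential rule, without first finding the large deviations of its proportions. Work on ranking-based reinforcement [10] concerns whether, and to what, a ranking converges. To our knowledge, the exact error rate under rank-dependent sampling had not been determined.

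Our lower bounds on error probabilities use the standard change of measure [11]. The upper bound in the finite market merges neighboring groups of items, as the pool-adjacent-violators algorithm does [12], but it runs backward in time along the history.

## 3 Model and learning rates

### 3.1 Model and problem specification

**Items and levels.** A design consists of $M\ge3$ levels $0\le t_0<\dots<t_{M-1}\le1$. An item at level $t_j$ receives independent Bernoulli$(t_j)$ ratings. We treat both markets that appear in [1].

- In the *finite market* there are $M$ items, and item $j$ has level $t_j$.
- In the *continuum market* qualities are uniform on $[0,1]$. Items in $S_j=[s_j,s_{j+1})$ have level $t_j$, where $0=s_0<\dots<s_M=1$.

**Scores and positions.** An item's score $x_k$ at time $k=0,1,\dots$ is the fraction of its ratings that are positive. Items are sorted by score. Ties are broken by a priority, drawn once for each item, independently and uniformly from $[0,1]$. An item's *position* $\pi_k$ is the number of items sorted below it or, in the continuum, their mass.

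**Matching.** Each item starts with one rating. By time $k$ it has
$$n_k=1+\Big\lfloor\sum_{\ell<k}g(\pi_\ell)\Big\rfloor$$
ratings. In the finite market, the rates $g_j=g(j)\in(0,1]$ are arbitrary. In the continuum, $g:[0,1]\to(0,1]$ is continuous and nondecreasing, and $g_j=g(s_j)$. There the population evolves deterministically, and individual items evolve independently within it.

**Objective.** Write $x_k(j)$ for the score of item $j$. In the continuum this is an item drawn from $S_j$, independently for each $j$. The objective of [1] is
$$W_k=\sum_{i<j}w_{ij}\big[\Pr(x_k(j)>x_k(i))-\Pr(x_k(j)<x_k(i))\big],\qquad w_{ij}>0.$$
In the continuum, $w_{ij}$ is the integral of the weight function over $S_j\times S_i$, and pairs from one interval contribute zero by symmetry. With $W=\sum_{i<j} w_{ij}$, the *learning rate* is $-\lim_k\frac1k\log(W-W_k)$.

**The oracle benchmark.** Let $\mathrm{KL}(a\|t)=a\log\frac at+(1-a)\log\frac{1-a}{1-t}$, with the conventions $0\log0=0\cdot\infty=0$. For levels $p<q$ matched at rates $u$ and $v$, put $\alpha=u/(u+v)$ and
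$$\begin{aligned}R(p,q;u,v)&=\min_{a\in[p,q]}\{u\,\mathrm{KL}(a\|p)+v\,\mathrm{KL}(a\|q)\}\\&=-(u+v)\log\big[p^\alpha q^{1-\alpha}+(1-p)^\alpha(1-q)^{1-\alpha}\big].\end{aligned}\tag{1}$$
Both this closed form and the oracle rate
$$r_{\rm or}=\min_{0\le j\le M-2}R(t_j,t_{j+1};g_j,g_{j+1})$$
are from [1, Theorem 3.1 and Lemma 3.1].

### 3.2 Large deviations in the finite market

Let $\underline R(p,q;u,v)=\min\{R(p,q;u,v),\,R(p,q;v,u)\}$.

**Theorem 3.1.** *For all levels and all positive match rates, the learning rate of the finite market under feedback matching exists and equals*
$$r_{\rm fin}=\min_{0\le j\le M-2}\underline R(t_j,t_{j+1};g_j,g_{j+1}).$$

The two terms of $\underline R$ describe two ways to fail. Two neighbors can run almost level in the right order and cross at the end. Or they can run almost level in the wrong order, each receiving the other's match rate. The theorem says that no other history is more likely on the exponential scale.

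The proof is in Appendix B. The difficulty is that one run of bad luck can cause several inversions at different times, so their costs cannot simply be added. We start at the last inversion and change the means of the two items involved to a common value. We then move backward in time, merging groups of items whenever they overlap. The changes of measure compose exactly. An inequality between $\underline R$ and KL divergence then shows that all but boundedly many periods are charged at least $r_{\rm fin}$, however the items within a group are arranged.

**Discussion.** The gap between $r_{\rm fin}$ and $r_{\rm or}$ comes entirely from the asymmetry of Bernoulli noise. Appendix A shows that with Gaussian ratings the two rates coincide for every $g$. It also shows that this identity fails if the platform cares only about its top item.

### 3.3 Large deviations in the continuum

In the continuum, the items of $S_j$ crowd around the score $t_j$. An item just below the crowd is matched at rate $g_j$, and one just above it at rate $g_{j+1}$. An item can therefore wait below the crowd, collecting few ratings, and move later.

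Fix $p<q$ and $u\le v$. For $a\in[p,1]$ and $t\in\{p,q\}$, define
$$J(a\mid t)=\inf\Big\{m\,\mathrm{KL}(p\|t)+n\,\mathrm{KL}(b\|t)\;:\;\frac mu+\frac nv=1,\ \ \frac{mp+nb}{m+n}=a\Big\},\tag{2}$$
where $m,n\ge0$ and $b\in[p,1]$. This is the cost of reaching score $a$ with $mk$ ratings that average $p$, followed by $nk$ ratings that average $b$. Put
$$\rho(p,q;u,v)=\inf_{a\in[p,q]}\{J(a\mid p)+J(a\mid q)\}.$$

**Theorem 3.2.** *The learning rate of the continuum market under feedback matching exists and equals*
$$r_{\rm cont}=\min_{0\le j\le M-2}\rho(t_j,t_{j+1};g_j,g_{j+1}).$$

The formula often simplifies. Let
$$B=R(p,q;1,1)=-2\log\big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\big),$$
$$B^+=\min_{a\in[p,q]}\{\mathrm{KL}(a\|p)+\mathrm{KL}(a\|q)+\mathrm{KL}(p\|a)\}.$$

**Lemma 3.1.** *Let $p<q$, $(p,q)\ne(0,1)$ and $u\le v$. Write $\rho=\rho(p,q;u,v)$ and $R=R(p,q;u,v)$.*

*(a) $uB\le\rho\le vB$.*

*(b) If $p>0$, then $B^+>B$. If also $1<v/u\le B^+/B$, then $\rho=vB>R$.*

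*(c) If $p\ge\frac12$, then $\rho\ge R$.*

**Discussion.** A second-order expansion gives $B^+/B\to4/3$ as $q\downarrow p\in(0,1)$, so (b) covers close interior levels whose match rates increase moderately. In that regime feedback is strictly faster than the oracle, although total exposure is the same. To overtake a better item, an item must first pass its own crowd, and there its luck is tested more often.

## 4 Designing rating systems under feedback

We first ask when a platform may ignore feedback. Let
$$\kappa=\max_j\max\{g_{j+1}/g_j,\ g_j/g_{j+1}\}.$$

**Corollary 4.1.**

*(a) For every design, $r_{\rm or}/\kappa\le r_{\rm fin}\le r_{\rm or}$ and $r_{\rm or}/\kappa\le r_{\rm cont}\le\kappa\,r_{\rm or}$.*

*(b) If $g$ is nondecreasing and $t_0+t_1\ge1$, then $r_{\rm fin}=r_{\rm or}$.*

*(c) If $t_0\ge\frac12$, then $r_{\rm cont}\ge r_{\rm or}$.*

By (a), the approximation is controlled by ratios of *neighboring* match rates. Take the example $g(\theta)=(1+10\theta)/11$ of [1], with 200 equal intervals. Exposure varies elevenfold, but $\kappa=1.05$. By (b) and (c), inflated rating systems lose nothing to feedback, however steeply exposure rises.

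The oracle-optimal design is not covered by (b) or (c), since it has $t_0=0$. The equalization argument of [1] carries over to the corrected formula.

**Lemma 4.1.** *The rate $r_{\rm fin}$ has a unique maximizer $\boldsymbol t^*$. It is the design with $t_0=0$ and $t_{M-1}=1$ for which all terms $\underline R(t_j,t_{j+1};g_j,g_{j+1})$ are equal. If $g$ is nondecreasing and $\boldsymbol t^{\rm or}$ maximizes $r_{\rm or}$, then $t^*_j\ge t_j^{\rm or}$ whenever $t_j^{\rm or}+t_{j+1}^{\rm or}\ge1$.*

So feedback moves the upper levels of the optimal design upward. The effect can be large.

**Theorem 4.1.** *Consider the finite market with $g=(\gamma,1,\dots,1)$, where $0<\gamma\le1$.*

*(a) The oracle-optimal design is $t_j=\sin^2\frac{\pi j}{2(M-1)}$ for every $\gamma$. Its rate under feedback is $-2\gamma\log\cos\frac{\pi}{2(M-1)}$.*

*(b) The optimal design under feedback has $t_0^*=0$ and $t_j^*=\cos^2((M-1-j)\delta)$ for $j\ge1$, where $\delta\in(0,\frac{\pi}{2(M-2)})$ solves*
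$$\cos\delta=\big[\sin((M-2)\delta)\big]^\gamma.$$
*As $\gamma\to0$, its rate is $(1+o(1))\,\gamma\log(1/\gamma)$, and every level but the lowest tends to $1$.*

Ignoring feedback therefore costs a factor of order $\log(1/\gamma)$. A platform that nearly hides its last item should make positive ratings easy to earn, so that no other item is trapped there.

**Limitations.** As in the theory of [1], exposure is converted into ratings deterministically, items neither enter nor leave, and $M$ is fixed as $k\to\infty$. We do not treat finite markets with several items per level. The tie-breaking rule is used only when a level equals $0$ or $1$. Since $r_{\rm fin}$ is continuous in the levels, the gap in Theorem 4.1 persists under any tie-breaking rule when the end levels are moved slightly inward.

## References

[1] N. Garg and R. Johari. Designing optimal binary rating systems. AISTATS, 2019. arXiv:1806.06908.

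[2] N. Garg and R. Johari. Designing informative rating systems: evidence from an online labor market. arXiv:1810.13028.

[3] L. Shan, A. Sun and J. Wang. Two is better than one: optimizing binary rating scales for online platforms. arXiv:2611.23626.

[4] P. Glynn and S. Juneja. A large deviations perspective on ordinal optimization. Winter Simulation Conference, 2004.

[5] D. Wu and E. Zhou. Analyzing and provably improving fixed budget ranking and selection algorithms. Preprint, 2018.

[6] Z. Li and Y. Wan. Large deviations in ranking and selection: limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669.

[7] R. Degenne. On the existence of a complexity in fixed budget bandit identification. COLT, 2023.

[8] M. Goldberger. Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635.

[9] P.-A. Wang, R.-C. Tzeng and A. Proutiere. Best arm identification with fixed budget: a large deviation perspective. NeurIPS, 2023.

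[10] P. Analytis, A. Gelastopoulos and H. Stojic. Ranking-based rich-get-richer processes. *Annals of Applied Probability*, 2023.

[11] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 2010.

[12] M. Ayer, H. Brunk, G. Ewing, W. Reid and E. Silverman. An empirical distribution function for sampling with incomplete information. *Annals of Mathematical Statistics*, 1955.

## Appendix A. Supplementary results

Suppose that ratings in the finite market are Gaussian, with unit variance and means $t_0<\dots<t_{M-1}$.

**Theorem A.1.** *For all positive match rates, feedback matching and oracle matching have the same learning rate,*
$$\min_j\ \frac{g_jg_{j+1}}{g_j+g_{j+1}}\cdot\frac{(t_{j+1}-t_j)^2}{2}.$$

This identity is specific to the full ranking.

**Remark A.1.** Let $\boldsymbol t=(0,1,2)$ and $g=(0.01,0.04,1)$. The probability that the best item is not ranked first decays at rate $1/52>0.019$ under oracle matching. Under feedback it decays at rate at most $0.016$.

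## Appendix B. Proofs

Section B.1 collects inequalities for pairs of levels. Sections B.2 and B.3 prove the two rate formulas, and the remaining sections prove their consequences.

Let $E_k$ be the event that $x_k(j)\ge x_k(j+1)$ for some $j$. Then
$$\big(\min_{i<j} w_{ij}\big)\Pr(E_k)\le W-W_k\le2W\Pr(E_k),$$
so it suffices to find the decay rate of $\Pr(E_k)$. We repeatedly use the identity
$$\mathrm{KL}(z\|t)=\mathrm{KL}(z\|a)+\mathrm{KL}(a\|t)+(z-a)(\operatorname{logit}a-\operatorname{logit}t),\qquad a,t\in(0,1).\tag{3}$$
It implies
$$\mathrm{KL}(z\|t)\ge\mathrm{KL}(z\|a)+\mathrm{KL}(a\|t)\quad\text{whenever $a$ lies between $t$ and $z$.}\tag{4}$$
Inequality (4) also holds when $a$ or $t$ is $0$ or $1$. In that case either $a\in\{t,z\}$ or the left side is infinite.

### B.1 Pairwise rates

**Lemma B.1.** *Let $p<q$, $(p,q)\neq(0,1)$ and $K=\min\{\mathrm{KL}(p\|q),\mathrm{KL}(q\|p)\}$. We suppress the arguments $p,q$.*

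*(a) $R$ and $\underline R$ are nondecreasing in $u$ and $v$, strictly decreasing in $p$, and strictly increasing in $q$.*

*(b) $\frac{uv}{u+v}K\le\underline R(u,v)\le\min(u,v)\,K$.*

*(c) If $u<v$, then $R(u,v)\le R(v,u)$ if and only if $p+q\ge1$.*

*(d) If $p\ge\frac12$, then $R(u,v)\le\frac{uv}{u+v}\mathrm{KL}(p\|q)$.*

*Proof.* Let $Z(\alpha)$ be the bracket in (1). Monotonicity in $u$ and $v$ is clear from the minimum in (1). The rest of (a) follows from
$$\partial_pZ=\alpha\Big[\big(\tfrac qp\big)^{1-\alpha}-\big(\tfrac{1-q}{1-p}\big)^{1-\alpha}\Big]>0$$
and the analogous inequality $\partial_qZ<0$.

If $p=0$, then $R(u,v)=vK$. If $q=1$, then $R(u,v)=uK$ and $\mathrm{KL}(p\|q)=\infty$. Parts (b)–(d) are immediate in these cases, so assume $0<p<q<1$.

Put $f=-\log Z$, so that $R(u,v)=(u+v)f(\alpha)$. Then
$$f(0)=f(1)=0,\quad f'(0)=\mathrm{KL}(q\|p),\quad f'(1)=-\mathrm{KL}(p\|q),\quad f''(\alpha)=-\Delta^2c_\alpha(1-c_\alpha).$$
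Here $\Delta=\operatorname{logit}q-\operatorname{logit}p$, and $c_\alpha=p^\alpha q^{1-\alpha}/Z(\alpha)$ decreases from $q$ to $p$.

(b) Taking $a=q$ in $R(u,v)$ and $a=p$ in $R(v,u)$ gives $\underline R\le uK$. By symmetry, $\underline R\le vK$.

For the lower bound let $h=f-K\alpha(1-\alpha)$. Then $h(0)=h(1)=0$, $h'(0)\ge0$ and $h'(1)\le0$. Since $c(1-c)$ is unimodal, $\{h''<0\}$ is an interval, possibly empty. On either side of it $h$ is convex, so the boundary conditions make $h$ nonnegative there. On the interval, $h$ is concave with nonnegative end values. Hence $h\ge0$, which bounds both $R(u,v)$ and $R(v,u)$ as claimed.

(c) Write $\alpha=\frac12-\delta$ with $0<\delta<\frac12$, and let $\chi(z)=\sinh(\delta z)/\sinh(z/2)$. This function is strictly decreasing on $(0,\infty)$ because $z\coth z$ is increasing. Direct substitution gives
$$Z(\alpha)-Z(1-\alpha)=(q-p)\Big[\chi\big(\log\tfrac qp\big)-\chi\big(\log\tfrac{1-p}{1-q}\big)\Big].$$
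This is nonnegative exactly when $q(1-q)\le p(1-p)$, that is, when $p+q\ge1$.

(d) Now let $h=\mathrm{KL}(p\|q)\,\alpha(1-\alpha)-f$. Then $h(0)=h(1)=h'(1)=0$, and $h'(\alpha_0)=0$ for some $\alpha_0\in(0,1)$ by Rolle's theorem. As $c_\alpha\ge\frac12$, the function $h''$ is increasing, so $h'$ is convex. Thus $h'\ge0$ on $[0,\alpha_0]$ and $h'\le0$ on $[\alpha_0,1]$, which gives $h\ge0$. ∎

Write $\underline R_j(u,v)=\underline R(t_j,t_{j+1};u,v)$, and let $K_j$ be the corresponding $K$. A *block* is a set of consecutive indices.

**Lemma B.2.** *Let $I$ be a block with at least two elements. Let $u\le v$ be the two smallest of the rates $(g_i)_{i\in I}$, counted with multiplicity. Then*
$$\sum_{j:\ j,\,j+1\in I}\underline R_j(u,v)\ge r_{\rm fin}.$$

*Proof.* If $|I|=2$, this follows from the definition of $r_{\rm fin}$. Otherwise we can choose distinct pairs $\{j,j+1\}$ and $\{j',j'+1\}$ in $I$ such that the first contains the position with rate $u$ and the second contains the position with rate $v$. The upper bound in Lemma B.1(b) gives $r_{\rm fin}\le uK_j$ and $r_{\rm fin}\le vK_{j'}$. The lower bound then gives
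$$\underline R_j(u,v)+\underline R_{j'}(u,v)\ge\frac{uv}{u+v}\Big(\frac{r_{\rm fin}}u+\frac{r_{\rm fin}}v\Big)=r_{\rm fin}.\qquad∎$$

### B.2 Proof of Theorem 3.1

#### Upper bound on the error probability

We show that
$$\Pr(E_k)\le\big[M^2(k+2)^3\big]^{M-1}e^{-(k-M+2)\,r_{\rm fin}}.\tag{5}$$
Fix the priorities. Let $y$ be the table of the first $k+1$ potential ratings of every item. It determines the history up to time $k$. For a table $\mu$ of means, let $L_\mu(y)$ be the probability of $y$ when its entries are independent Bernoulli variables with those means. The true table $\mu^0$ has $t_i$ throughout row $i$. Fix $y\in E_k$.

**Step 1: merging backward in time.** Say that a partition of the items into blocks is *respected* at time $\ell$ if all scores in each block are strictly below all scores in the next block. In that case the items of each block $I$ occupy exactly the positions in $I$.

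Let $\mathcal P_0$ be the partition into singletons and let $k_0=k$. For $d=1,2,\dots$, let $k_d$ be the latest time $\ell\le k_{d-1}$ at which $\mathcal P_{d-1}$ is not respected. Stop if there is none.

At time $k_d$ there are two consecutive blocks, meeting between indices $j_d$ and $j_d+1$, with items $i_d$ in the lower block and $i_d'$ in the upper block such that
$$x_{k_d}(i_d)\ge x_{k_d}(i_d').$$
Merge these two blocks to obtain $\mathcal P_d$. The process stops after $D\le M-1$ merges. Since $y\in E_k$, we have $D\ge1$ and $k_1=k$.

**Step 2: changing the means.** We build tables $\mu^1,\dots,\mu^D$ with the following property. In $\mu^d$, the first $n_{k_d}(i)$ entries of row $i$ share one value, called the *current mean* of item $i$. That value lies between the smallest and largest levels of the block of $\mathcal P_d$ containing $i$. The table $\mu^0$ has this property.

Before merge $d$, let $p$ and $p'$ be the current means of $i_d$ and $i_d'$. Then
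$$p\le t_{j_d}<t_{j_d+1}\le p'.$$
Let $x\ge x'$ be the scores of these items at time $k_d$, and let $n,n'$ be their rating counts. Let $a$ be the point of $[p,p']$ nearest to $x$.

Then $a$ lies between $p$ and $x$. It also lies between $p'$ and $x'$, because either $a=p'$ or $x'\le x\le a\le p'$.

Obtain $\mu^d$ by overwriting the first $n$ entries of row $i_d$ and the first $n'$ entries of row $i_d'$ with $a$. The required property persists because $k_d\le k_{d-1}$.

As a function of $p$, the likelihood of $n$ ratings with average $x$ is proportional to $e^{-n\mathrm{KL}(x\|p)}$. So (4) gives
$$L_{\mu^{d-1}}(y)\le e^{-G_d}L_{\mu^d}(y),\qquad G_d=n\,\mathrm{KL}(a\|p)+n'\,\mathrm{KL}(a\|p').$$
Each count is at least the sum of the item's earlier match rates. By (1) and Lemma B.1(a),
$$G_d\ge\sum_{\ell<k_d}\underline R_{j_d}\big(g_{\pi_\ell(i_d)},\,g_{\pi_\ell(i'_d)}\big).\tag{6}$$

**Step 3: charging each period.** Fix $\ell<k$ with $\ell\notin\{k_2,\dots,k_D\}$. There are at least $k-M+2$ such times. Let $d$ be the last merge with $k_d>\ell$. By construction, $\mathcal P_d$ is respected at time $\ell$.

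Take a block $I$ of $\mathcal P_d$ with at least two elements, and let $u\le v$ be its two smallest match rates. Each $j$ with $j,j+1\in I$ equals $j_e$ for exactly one $e\le d$, and $k_e>\ell$. The items $i_e$ and $i'_e$ belong to $I$, so at time $\ell$ they hold two distinct positions in $I$. The smaller of their rates is therefore at least $u$, and the larger is at least $v$.

Hence time $\ell$ contributes at least $\underline R_j(u,v)$ to the bound (6) for $G_e$. By Lemma B.2 these contributions sum to at least $r_{\rm fin}$. Summing over $\ell$ gives $\sum_dG_d\ge(k-M+2)r_{\rm fin}$, and so
$$L_{\mu^0}(y)\le e^{-(k-M+2)\,r_{\rm fin}}L_{\mu^D}(y).$$

**Step 4: counting tables.** The table $\mu^D$ depends on $y$ only through the following data for each merge: the two items, their two counts, and the number of positive ratings of the first item. It therefore belongs to a fixed family of at most $[M^2(k+2)^3]^{M-1}$ tables. Each table $\mu$ satisfies $\sum_yL_\mu(y)=1$. Summing over $y\in E_k$ proves (5).

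#### Lower bound on the error probability

We use the following standard argument. Let $Q_k$ change the means on a fixed number of disjoint runs of consecutive ratings. Changing $\lfloor mk\rfloor$ ratings from mean $t\in(0,1)$ to mean $b$ has *cost* $m\,\mathrm{KL}(b\|t)$. By the law of large numbers, $\frac1k\log(dQ_k/d\Pr)$ tends in $Q_k$-probability to the total cost $C$. Consequently
$$Q_k(E_k)\to1\quad\Longrightarrow\quad\Pr(E_k)\ge e^{-kC-o(k)}.\tag{7}$$

Under $Q_k$, an item's score after $\nu k$ ratings converges in probability to the average of the corresponding means, uniformly for $\nu$ in compact subsets of $(0,\infty)$. The first $\eta k$ periods affect counts by at most $\eta k+1$, and $\eta>0$ is arbitrary. These limiting scores therefore determine the limiting counts below.

Fix $j$. Suppose first that $0<t_j<t_{j+1}<1$, and let $a\in(t_j,t_{j+1})$.

*Exchanged rates.* Give item $j$ mean $a+\epsilon$ on its first $(g_{j+1}+\epsilon)k$ ratings. Give item $j+1$ mean $a-\epsilon$ on its first $(g_j+\epsilon)k$ ratings. With probability tending to one, the two items hold each other's positions from time $o(k)$ through time $k$. As $\epsilon\to0$, the cost tends to $g_{j+1}\mathrm{KL}(a\|t_j)+g_j\mathrm{KL}(a\|t_{j+1})$.

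*Unexchanged rates.* Give item $j$ mean $a-\epsilon^2$ on its first $(1-\epsilon)g_jk$ ratings and mean $t_{j+1}$ on the next $2\epsilon k$. Give item $j+1$ mean $a+\epsilon^2$ on its first $(1-\epsilon)g_{j+1}k$ ratings and mean $t_j$ on the next $2\epsilon k$.

With probability tending to one, the ranking is correct from time $o(k)$ until time $(1-\epsilon)k-o(k)$. Up to $o(k)$, each item then receives between $\epsilon k\min g$ and $\epsilon k$ ratings from its second run. These move its score by order $\epsilon$, so $x_k(j)>a>x_k(j+1)$ when $\epsilon$ is small. The cost tends to $g_j\mathrm{KL}(a\|t_j)+g_{j+1}\mathrm{KL}(a\|t_{j+1})$.

Optimizing over $a$ in (7) gives $\Pr(E_k)\ge\exp\{-k\underline R_j(g_j,g_{j+1})-o(k)\}$.

*End levels.* Suppose $j=0$ and $t_0=0$. Condition on the priorities that give item $1$ the smaller of $g_0,g_1$ when it ties with item $0$ at the bottom. Give item $1$ mean $0$ on its first $(\min(g_0,g_1)+\epsilon)k$ ratings. The two items remain tied through time $k$ with probability tending to one. The cost tends to $\min(g_0,g_1)\mathrm{KL}(0\|t_1)=\underline R_0(g_0,g_1)$. The case $t_{M-1}=1$ is symmetric. ∎

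### B.3 Proof of Theorem 3.2

Write $r=r_{\rm cont}$. Taking $a=p$ and $n=0$ in (2) shows that
$$r\le g_i\,\mathrm{KL}(t_i\|t_{i+1})\quad\text{for every }i\le M-2.\tag{8}$$
Lowering $b$ toward $p$ shows that $J(\cdot\mid p)$ is nondecreasing. Also $J(q\mid q)=0$. Comparing with $a=\min(x',q)$, we get
$$J(x\mid p)+J(x'\mid q)\ge\rho\quad\text{whenever }x\ge x'\ge p.\tag{9}$$

Every item has at least $g_0\ell$ ratings at time $\ell$, so its score converges almost surely to its level. Choose $\epsilon_k\to0$ so that, at every time $\ell\ge\sqrt k$, all but mass $\epsilon_k$ of the items are within $\epsilon_k$ of their levels. At those times, every item satisfies
$$x_\ell>t_i+\epsilon_k\ \Rightarrow\ \pi_\ell\ge s_{i+1}-\epsilon_k,\qquad x_\ell<t_i-\epsilon_k\ \Rightarrow\ \pi_\ell\le s_i+\epsilon_k.\tag{10}$$

#### Upper bound on the error probability

Fix $j$ and put $p=t_j$, $q=t_{j+1}$. By a union bound, it suffices to bound $\Pr(x_k(j)\ge x_k(j+1))$.

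**Step 1: reduction to polygonal paths.** For one item, let $Y_n$ count the positive ratings among its first $n$. For $0\le i\le M-2$, let $\hat N_i$ be the largest $n\in\{0,\dots,n_k\}$ with $Y_n\le(t_i+\epsilon_k)n$. Put $\hat N_{-1}=0$ and $\hat N_{M-1}=n_k$.

After time $\sqrt k$, by (10), the item is matched at rate at least $g_i-o(1)$ while its count lies in $(\hat N_{i-1},\hat N_i]$. Adding the lengths of these time intervals gives, uniformly over histories,
$$\sum_{i=0}^{M-1}\frac{\hat N_i-\hat N_{i-1}}{g_i}\ge k-o(k).\tag{11}$$

Join the points $(\hat N_i,Y_{\hat N_i})/k$ by segments to obtain a path $\phi$ on $[0,N]$, where $N=n_k/k$. Define
$$C_t(n)=\int_0^n\mathrm{KL}(\phi'(z)\|t)\,dz.$$
There are polynomially many possible paths. Each prescribes the number of positive ratings in fixed disjoint runs. By the Chernoff bound, it has probability at most $e^{-kC_t(N)}$ for an item at level $t$. The two items are independent, so their costs add.

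For each $k$ take a cheapest pair of paths with $x_k(j)\ge x_k(j+1)$. Pass to a subsequence that attains the lower limit of the costs and along which the vertices converge. The cost is lower semicontinuous in the vertices, and $N\ge g_0>0$. It therefore suffices to show that the limiting pair costs at least $r$.

For a limiting path, put $N_{-1}=0$, $N_{M-1}=N$, and
$$N_i=\max\{n\le N:\phi(n)\le t_in\}\quad(0\le i\le M-2),\qquad T_i=\sum_{l=0}^i\frac{N_l-N_{l-1}}{g_l}.$$
Each $N_i$ is at least the limit of $\hat N_i/k$. Since $g$ is nondecreasing, $T_{M-1}$ is nondecreasing in each $N_i$. So (11) gives $T_{M-1}\ge1$.

**Step 2: time spent at low scores.** Integrating (3) and using $\phi(N_i)\le t_iN_i$ gives
$$C_{t_{i+1}}(N_i)\ge C_{t_i}(N_i)+N_i\,\mathrm{KL}(t_i\|t_{i+1}).\tag{12}$$
If $t_i=0$, this holds because $\phi$ vanishes on $[0,N_i]$. If $t_{i+1}=1$, it holds because $N_i=0$ or the left side is infinite.

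We have $C_{t_i}(N_i)\ge C_{t_i}(N_{i-1})$. By (8), the last term of (12) is at least $r(T_i-T_{i-1})$. Induction from $T_{-1}=0$ yields
$$C_{t_{i+1}}(N_i)\ge rT_i\qquad(-1\le i\le M-2).\tag{13}$$

**Step 3: the final approach.** Let $x\ge x'$ be the final scores $\phi(N)/N$ of the items at levels $p$ and $q$, respectively. If $x'\le p$, the second path has $N_j=N$. Then $T_j\ge1$, and that path alone costs at least $r$ by (13).

Otherwise both scores exceed $p$. Consider either path, with level $t\in\{p,q\}$ and final score $a$. It has $N_j<N$, and $\phi(N_j)=pN_j$ by continuity. Put $m=N_j$ and $n=N-N_j$, and let $b>p$ be its average slope on $[N_j,N]$. Then (12), (13) and Jensen's inequality give
$$C_t(N)\ge rT_{j-1}+m\,\mathrm{KL}(p\|t)+n\,\mathrm{KL}(b\|t).$$
Moreover $m/g_j+n/g_{j+1}\ge T_{M-1}-T_{j-1}\ge1-T_{j-1}$. Rescaling $(m,n)$ to be feasible in (2), we obtain
$$C_t(N)\ge rT_{j-1}+(1-T_{j-1})^+J(a\mid t)\ge\min\{r,J(a\mid t)\}.$$
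Adding the bounds for the two paths and applying (9) shows that the pair costs at least $r$.

#### Lower bound on the error probability

Fix $j$, with $p=t_j$, $q=t_{j+1}$, $u=g_j$ and $v=g_{j+1}$. First assume $0<p<q<1$.

The infimum defining $\rho$ may be restricted to $a\in(p,q)$. At $a=p$ the value is $u\,\mathrm{KL}(p\|q)$. This is approached by taking $b=q$ and $n\downarrow0$ for the upper item, and $m=0$ for the lower item. The endpoint $a=q$ may be omitted because $J(a\mid p)\le J(q\mid p)$ and $J(a\mid q)\le v\,\mathrm{KL}(a\|q)\to0$ as $a\uparrow q$.

Fix $a\in(p,q)$ and a feasible triple $(m,n,b)$ for one item. Necessarily $n>0$ and $b>p$. Give the item mean $p-\epsilon$ on its first $mk$ ratings and mean $b$ on the next $nk$. This does not affect the population.

Put $m_\epsilon=m(1+\epsilon/(b-p))$, with $\epsilon$ small. The item's limiting score after $\nu k$ ratings lies in $[p-\epsilon,p)$ for $\nu<m_\epsilon$, and in $(p,q)$ for $\nu>m_\epsilon$. By (10), its match rate tends to $u$ in the first phase and to $v$ in the second. Hence
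$$n_k/k\to m_\epsilon+v(1-m_\epsilon/u)$$
in probability. As $\epsilon\to0$, this limit tends to $m+n$, and the limiting final score tends to $a$.

Apply this construction to both items, after lowering the upper item's $b$ slightly so that it finishes strictly below the lower item. The change in cost is arbitrarily small. Then (7) gives $\Pr(E_k)\ge e^{-k\rho-o(k)}$.

If $p=0$, only $a=0$ has finite cost, and $\rho=g_0\mathrm{KL}(0\|q)$. An item with priority at most $\epsilon$ and score $0$ has position at most $\epsilon$. So the upper item has score $0$ at time $k$ with probability at least $\epsilon(1-q)^{1+kg(\epsilon)}$.

If $q=1$, only $a=1$ has finite cost, and $\rho=g_{M-1}\mathrm{KL}(1\|p)$. An item with priority at most $\epsilon$ always has position at most $s_{M-1}+\epsilon$. So the lower item has score $1$ at time $k$ with probability at least $\epsilon p^{1+kg(s_{M-1}+\epsilon)}$.

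In both cases, let $\epsilon\to0$ after $k\to\infty$. ∎

### B.4 Proof of Lemma 3.1

(a) Taking $m=0$ gives $J(a\mid t)\le v\,\mathrm{KL}(a\|t)$. Convexity and $m+n\ge u$ give $J(a\mid t)\ge u\,\mathrm{KL}(a\|t)$. Add over $t\in\{p,q\}$ and minimize over $a$.

If $q=1$, then $\rho=vB$, $R=uB$ and $B^+=\infty$, so (b) and (c) hold. Assume from now on that $0<p<q<1$. Write feasible counts as $m=\sigma u$ and $n=(1-\sigma)v$, with $\sigma\in[0,1]$.

(b) The minimizer defining $B$ is unique and differs from $p$. This gives $B^+>B$, and it gives $R<vB$ when $u<v$. By (3), the cost in (2) equals
$$(m+n)\mathrm{KL}(a\|t)+m\,\mathrm{KL}(p\|a)+n\,\mathrm{KL}(b\|a).$$
Dropping the last term leaves an affine function of $\sigma$. Therefore
$$J(a\mid t)\ge\min\big\{v\,\mathrm{KL}(a\|t),\ u\,\mathrm{KL}(a\|t)+u\,\mathrm{KL}(p\|a)\big\}.$$
Adding over $t\in\{p,q\}$ gives $\rho\ge\min\{vB,uB^+\}$. Together with (a), this proves (b).

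(c) Let $c$ be the minimizer in (1). Put
$$\lambda=u(\operatorname{logit}c-\operatorname{logit}p)=v(\operatorname{logit}q-\operatorname{logit}c),\qquad\zeta=u\,\mathrm{KL}(p\|c).$$
The tangent lines at $c$ give, for all $z$,
$$u\,\mathrm{KL}(z\|p)\ge\lambda(z-p)-\zeta,\qquad v\,\mathrm{KL}(z\|q)\ge R+\zeta-\lambda(z-p).$$
Take a feasible triple for the upper item, with final score $a$. Since $m+n\le v$ and $(m+n)(a-p)=n(b-p)$,
$$J(a\mid p)\ge\frac{m+n}{v}\,u\,\mathrm{KL}(a\|p)\ge(1-\sigma)\big[\lambda(b-p)-\zeta\big]-\frac{\sigma u\zeta}{v}.$$
Adding the upper item's cost and using the second tangent line at $z=b$ gives
$$J(a\mid p)+m\,\mathrm{KL}(p\|q)+n\,\mathrm{KL}(b\|q)\ge(1-\sigma)R+\sigma u\big[\mathrm{KL}(p\|q)-\zeta/v\big].$$

By (3), $u\,\mathrm{KL}(z\|p)+v\,\mathrm{KL}(z\|q)=R+(u+v)\mathrm{KL}(z\|c)$. At $z=p$ this yields $\zeta/v\le\frac u{u+v}\mathrm{KL}(p\|q)$. The total cost is thus at least
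$$(1-\sigma)R+\sigma\frac{uv}{u+v}\mathrm{KL}(p\|q),$$
which is at least $R$ by Lemma B.1(d). ∎

### B.5 Proofs for Section 4

*Proof of Corollary 4.1.* For each pair of neighboring levels, $R$ and $\underline R$ lie between $\min(u,v)B$ and $\max(u,v)B$. So does $\rho$, by Lemma 3.1(a). Together with $\underline R\le R$, this gives (a). Part (b) follows from Lemma B.1(c), and part (c) from Lemma 3.1(c). ∎

*Proof of Lemma 4.1.* The first claim follows the argument of [1, Lemma 3.1]. The formula for $r_{\rm fin}$ is continuous on the compact set of weakly ordered levels. Its maximum is positive, so a maximizer has distinct levels.

Suppose that one term exceeds the minimum at a maximizer. Moving its two levels slightly toward each other keeps it above the minimum and strictly raises the neighboring terms, by Lemma B.1(a). Repeating this outward raises every term above the old minimum, a contradiction. If $t_0>0$ or $t_{M-1}<1$, moving that level outward creates such a term, again a contradiction.

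Starting from $t_0=0$, the common value of the terms determines each later level as a strictly increasing function of that value. Only one value gives $t_{M-1}=1$, which proves uniqueness.

For the last claim, use downward induction from $t^*_{M-1}=t^{\rm or}_{M-1}=1$. Suppose $t^*_{j+1}\ge t^{\rm or}_{j+1}$ and $t_j^{\rm or}+t_{j+1}^{\rm or}\ge1$. With rates $(g_j,g_{j+1})$ throughout, Lemma B.1(a) and (c) give
$$\underline R(t_j^{\rm or},t^*_{j+1})\ge R(t_j^{\rm or},t_{j+1}^{\rm or})\ge\max r_{\rm or}\ge\max r_{\rm fin}=\underline R(t_j^*,t_{j+1}^*).$$
Strict monotonicity gives $t_j^*\ge t_j^{\rm or}$. ∎

*Proof of Theorem 4.1.* Write $t_j=\sin^2\varphi_j$, with $\varphi_0=0$ and $\varphi_{M-1}=\pi/2$. By (1), the $j$th oracle term is $-2\log\cos(\varphi_{j+1}-\varphi_j)$, including for $j=0$. Under feedback, the term with $j=0$ is multiplied by $\gamma$ and the others are unchanged. The oracle-optimal design equalizes the oracle terms [1, Lemma 3.1], which gives (a).

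Equalizing the feedback terms makes all gaps after the first equal to some $\delta$, with
$$r=-2\log\cos\delta=-2\gamma\log\sin((M-2)\delta).$$
As $\gamma\to0$, this forces $\delta\to0$. Hence $r\sim\delta^2$ and $r=\gamma(\log(1/r)+O(1))$, which gives $r\sim\gamma\log(1/\gamma)$. ∎

### B.6 Proofs for Appendix A

*Proof of Theorem A.1.* Now $\mathrm{KL}(a\|t)=(a-t)^2/2$, and (3) holds with logit replaced by the identity. Also
$$R=\underline R=\frac{uv}{u+v}\cdot\frac{(q-p)^2}2.$$
Thus Lemmas B.1(a), B.1(b) and B.2 hold, and the oracle rate follows from the Gaussian tail of a difference of two scores. The lower bound in Section B.2 applies unchanged, without the end-level cases.

In the upper bound, replace probabilities of tables by densities. Round each $a$ down to a fixed grid in $[t_0,t_{M-1}]$ that has $O(k)$ points, has mesh at most $1/k$, and contains every level. Current means then lie on the grid, so the rounded $a$ stays in $[p,p']$.

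For each of the two items, the last term of (3) is at least $-(t_{M-1}-t_0)/k$. Counts are at most $k+1$, so each merge loses only a constant factor in the likelihood comparison. There are still polynomially many tables, and the rest of the proof is unchanged. ∎

*Proof of Remark A.1.* The oracle rate is
$$\min\{R(0,2;0.01,1),\,R(1,2;0.04,1)\}=\min\{2/101,\,1/52\}=1/52.$$
Under feedback, give the best item mean $-\epsilon$ on its first $0.008k$ ratings. With probability tending to one, it is last from time $o(k)$ until time $0.8k-o(k)$.

Its limiting score stays below $1$ until it has $(0.016+0.008\epsilon)k$ ratings. Until then it is not first, so it is matched at rate at most $0.04$. By time $k$ it therefore has at most $0.016k+o(k)$ ratings and is still not first.

The cost is $0.004(2+\epsilon)^2$, which tends to $0.016$. Applying (7) to this event proves the claim. ∎
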